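# The exact minimax risk on the maxiset of the hard tree rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hard tree rule keeps the large empirical wavelet coefficients together with all their ancestors. Its maxiset is known, and we ask whether the rule is efficient there. In the white noise model, we compute the exact asymptotic minimax risk on natural balls of this maxiset, among all estimators, among keep-or-kill rules and among tree rules. The three constants are explicit and distinct. With a suitable threshold, the hard tree rule is the best tree rule, but it is not asymptotically minimax. The minimax constant is attained by James–Stein shrinkage along the branches of the selected tree. This procedure needs neither the smoothness nor the radius, and it is also exactly minimax on the corresponding balls of the hard thresholding maxiset.

**AMS subject classifications:** 62G05, 62C20.

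**Keywords and phrases:** exact constant, maxiset, minimax risk, sharp adaptation, thresholding, tree structure.

## 1. Introduction

The minimax theory of function estimation starts from a class of functions and looks for the best procedure on it. The maxiset theory of Cohen, DeVore, Kerkyacharian and Picard [8] starts from a procedure and looks for all the functions which it estimates at a given rate. One can apply the two in turn: once a maxiset is known, is the procedure which produced it the best one to use on it?

We study this question for the *hard tree rule* of Autin [2]. This rule keeps each empirical coefficient above a threshold, and then fills the holes between these coefficients and the root of the dyadic tree. Its maxiset contains that of hard thresholding, which was found by Kerkyacharian and Picard [15]. Autin, Freyermuth and von Sachs [3] later compared the maxisets of a whole family of tree rules, and combined vertical and horizontal rules in [4]. These works concern rates. The two maxisets turn out to have the same minimax rate, so our question is one about constants.

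Exact constants are known for ellipsoids (Pinsker [16]) and for strong and weak $\ell_p$ balls (Donoho and Johnstone [10], Johnstone [14]). Over sparse balls they are attained adaptively by false discovery rate thresholding (Abramovich, Benjamini, Donoho and Johnstone [1]). For Besov balls, see Donoho and Johnstone [11] and Zhang [20]. The work closest in spirit to ours is that of Rivoirard [17], who studied minimax risks and least favourable priors on weak Besov balls because these arise as maxisets. All these problems can be reduced to scalar ones. In the hard tree maxiset, the constraint on a coefficient depends on its descendants, and that reduction is not available. The results for tree-structured classes that we know of, from Engel [13] and Donoho [9] to Wang [19], do not give exact constants.

We obtain two main results. Firstly, let $s>0$ be the smoothness and $r=2/(1+2s)$. The ratio of the minimax risks on balls of equal radius in the hard tree and hard thresholding maxisets tends to
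$$
1+(2-r)\int_1^\infty\frac{z^{1-r}}{(1+z\sqrt{2\log 2})^2}\,dz .
$$
On the same scale, the best tree rule has the strictly larger constant $1+s/\log 2$, and the best keep-or-kill rule lies strictly in between.

Secondly, one procedure attains the minimax constants on both families of balls, for all smoothnesses and radii. It shrinks the coefficients in the holes, by a factor estimated on each branch.

Section 2 gives the model and the definitions, and Section 3 constructs the procedures. The minimax and adaptation results are stated in Sections 4 and 5 and discussed in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2. Model and definitions

### 2.1. Model

We observe $X_\epsilon(dx)=f(x)dx+\epsilon W(dx)$ on $[0,1[$, with $0<\epsilon<1/e$. Fix the Haar basis or a periodized orthonormal wavelet basis. It consists of the constant function and of wavelets $\psi_v$ indexed by $\mathcal V=\{(j,k):j\ge0,\ 0\le k<2^j\}$. With $\beta_v=(f,\psi_v)$, the data give
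$$
y_v=\beta_v+\xi_v,\qquad \xi_v\ \text{independent }\mathcal N(0,\epsilon^2).
$$
Our procedures estimate the mean of $f$ by its observation, at the negligible cost $\epsilon^2$.

The set $\mathcal V$ is a complete binary tree, in which $v=(j,k)$ has level $|v|=j$. Only this abstract structure is used, so the children of a node may be defined in the usual way or through nested supports as in [2]. We write $u\succeq v$ if $u$ is a descendant of $v$. Each node counts as its own descendant and ancestor. The set of ancestors of the elements of $S$ is $\operatorname{anc}(S)$. A *chain* is a nonempty set of the form $\{v:u\preceq v\preceq u'\}$, and $u$ is its *top*. An *antichain* is a set of pairwise incomparable nodes.

As in [2], a maximum scale parameter $\eta\ge1$ is fixed, and $j_\lambda$ is the integer such that $2^{-j_\lambda}\le\lambda^{2\eta}<2^{1-j_\lambda}$. Throughout,
$$
r=\frac2{1+2s},\qquad \ell=\log(1/\epsilon),\qquad \omega=\sqrt{2\log2}>1 .
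$$

### 2.2. Definitions

Let $S_\lambda=\{v:|v|<j_\lambda,\ |\beta_v|>\lambda\}$. Without noise, the squared errors of hard thresholding and of the hard tree rule at threshold $\lambda$ are
$$
b_H(f,\lambda)=\sum_{v\notin S_\lambda}\beta_v^2,\qquad b_T(f,\lambda)=\sum_{v\notin \operatorname{anc}(S_\lambda)}\beta_v^2 .
$$

**Definition 2.1.** *For $s,R>0$, put*
$$
\Theta_T=\Theta_T(s,R)=\{f:\ b_T(f,\lambda)\le R\lambda^{2-r}\ \text{for all }\lambda>0\}.
$$
*Define $\Theta_H=\Theta_H(s,R)$ in the same way from $b_H$.*

Clearly $\Theta_H\subseteq\Theta_T$. Taking $\lambda=1$ gives $\sum_v\beta_v^2\le R$ on $\Theta_T$.

These sets are balls of the two maxisets. Indeed, let
$$
w(\lambda)=\sum_{|v|<j_\lambda}\beta_v^2\,\mathbf 1\{|\beta_u|\le\lambda/2\ \text{for all }u\succeq v\text{ with }|u|<j_\lambda\},\qquad \tau(\lambda)=\sum_{|v|\ge j_\lambda}\beta_v^2 .
$$
The condition $w(\lambda)=O(\lambda^{2-r})$ defines Autin's space $W^T_{r,\eta}$, and $\tau(\lambda)=O(\lambda^{2-r})$ defines the Besov space $\mathcal B^{s/(\eta(1+2s))}_{2,\infty}$. Since $w(\lambda)+\tau(\lambda)\le b_T(f,\lambda)\le w(2\lambda)+\tau(2\lambda)$,
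$$
\bigcup_{R>0}\Theta_T(s,R)=\mathcal B^{s/(\eta(1+2s))}_{2,\infty}\cap W^T_{r,\eta}.
$$
By [2, Theorem 5.2], this is the maxiset at rate $\lambda_\epsilon^{2-r}$ of the hard tree rule with threshold $\lambda_\epsilon=m\epsilon\sqrt\ell$, $m\ge4\sqrt{3\eta}$. Likewise $\bigcup_R\Theta_H(s,R)$ is the maxiset of hard thresholding ([15]; see [2, Theorem 5.1]). Those theorems are stated for $s$ smaller than the number of vanishing moments. Our proofs do not use them and hold for every $s>0$.

**Definition 2.2.** *Let $\mathcal F_1$ be the class of all estimators. Let $\mathcal F_2$ be the class of keep-or-kill rules, for which $\hat\beta_v=\gamma_vy_v$ with $\gamma_v\in\{0,1\}$ depending on all the data. Let $\mathcal F_3\subset\mathcal F_2$ be the class of tree rules, for which $\{v:\gamma_v=1\}$ is closed under taking ancestors. Put*
$$
\rho_i(\Theta,\epsilon)=\inf_{\hat f\in\mathcal F_i}\ \sup_{f\in\Theta}\ \mathbb E\|\hat f-f\|_2^2 .
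$$

## 3. Construction of the procedures

### 3.1. Choice of the threshold

We use the levels below $J=j_\epsilon$. They contain at most $2\epsilon^{-2\eta}$ nodes. Put
$$
h=\epsilon\ell^{1/4},\qquad \hat n(\lambda)=\#\{v:|v|<J,\ |y_v|>\lambda\},\qquad q(\lambda)=\epsilon^{-2\eta}\exp\Big(-\frac{(\lambda-2h)^2}{2\epsilon^2}\Big),
$$
and define
$$
\hat\lambda=\min\big\{\lambda\in\{3h,4h,5h,\dots\}:\ \hat n(\lambda)+1\ge q(\lambda)\big\}.
$$
This is a conservative version of the false discovery rate threshold of [1]. We always have $\hat\lambda\le2\epsilon\sqrt{\eta\ell}+3h$.

### 3.2. Algorithm

*Setup:* choose $i\in\{1,2,3\}$, and let $A_1=[0,1]$, $A_2=\{0,1\}$, $A_3=\{0\}$.

*Construction steps:*

- Call $v$ *significant* if $|v|<J$ and $|y_v|>\hat\lambda$. Let $\hat T$ be the set of ancestors of significant nodes.
- Below each node with two children in $\hat T$, cut both edges. This splits $\hat T$ into chains, called *segments*. There are at most twice as many segments as leaves of $\hat T$.
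- For a segment $\Gamma$, let $\Gamma^\circ$ be the set of its nonsignificant nodes, called *holes*. Put $V_\Gamma=\epsilon^2\#\Gamma^\circ$ and $Y_\Gamma=\sum_{v\in\Gamma^\circ}y_v^2$.
- Let $a_\Gamma$ minimize $a^2Y_\Gamma-2aV_\Gamma$ over $a\in A_i$.

*Return:* the estimator $\hat f_i$ with coefficients
$$
\hat\beta_v=\begin{cases}y_v&\text{if $v$ is significant},\\ (1-a_\Gamma)y_v&\text{if }v\in\Gamma^\circ,\\ 0&\text{if }v\notin\hat T.\end{cases}
$$

We have $\hat f_i\in\mathcal F_i$, and $\hat f_i$ depends on neither $s$ nor $R$.

### 3.3. Connection with known rules

The estimator $\hat f_3$ is the hard tree rule with threshold $\hat\lambda$ and maximum scale $J$. The estimator $\hat f_2$ fills the holes of a segment when their mean square exceeds $2\epsilon^2$. The estimator $\hat f_1$ multiplies them by the James–Stein type factor $(1-V_\Gamma/Y_\Gamma)_+$. Taking every $a_\Gamma=1$ gives hard thresholding at $\hat\lambda$, which we denote by $\hat f_0$.

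The criterion for $a_\Gamma$ is Stein's unbiased risk estimate [18] for a fixed block. Blockwise shrinkage goes back to Efromovich and Pinsker [12], and Cai [6] applied James–Stein shrinkage to blocks of logarithmic length. Vertical blocks were used by Averkamp and Houdré [5] and by Cai and Low [7]. Our blocks are vertical and are selected by the data.

## 4. Minimax result

Define
$$
t=t_\epsilon=\epsilon\sqrt{2(2\eta-r)\ell},\qquad g_1(x)=\frac1{(1+x)^2},\quad g_2(x)=\frac1{1+x^2},\quad g_3(x)=\frac1{x^2},
$$
and
$$
\kappa_i(s)=1+(2-r)\int_1^\infty z^{1-r}g_i(\omega z)\,dz .
$$
Then $1<\kappa_1(s)<\kappa_2(s)<\kappa_3(s)=1+s/\log2$.

**Theorem 4.1.** *Let $s,R>0$ and $\eta\ge1$. As $\epsilon\to0$, the ratio $\rho_i(\Theta,\epsilon)/(R\,t_\epsilon^{2-r})$ has the following limits.*

| | all estimators | keep-or-kill rules | tree rules |
|---|---|---|---|
| $\Theta=\Theta_T(s,R)$ | $\kappa_1(s)$ | $\kappa_2(s)$ | $\kappa_3(s)$ |
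| $\Theta=\Theta_H(s,R)$ | $1$ | $1$ | $\kappa_3(s)$ |

The two entries equal to $1$ are variants of the classical results for sparse vectors [1, 10, 14]. To our knowledge the other four are new.

**Remark 4.1.** Here is the idea behind $g_1$. About $\epsilon^{-r}$ branches matter, up to logarithmic factors. They can be disjoint over $L\approx(2\eta-r)\log_2(1/\epsilon)$ levels, and then $t^2\approx\omega^2L\epsilon^2$. A coefficient below $t$ can be hidden among $2^L$ positions, and all its energy is lost.

A coefficient of size $x\epsilon\sqrt L$ with $x>\omega$ is detected. However, it allows its ancestors to carry energy which $b_T$ does not count at lower thresholds. Give these ancestors independent $\mathcal N(0,\sigma^2\epsilon^2)$ values. The branch then has energy about $(x^2+\sigma^2)L\epsilon^2$ and Bayes risk $L\epsilon^2\sigma^2/(1+\sigma^2)$. The ratio of risk to energy is largest at $\sigma^2=x$, where it equals $g_1(x)$.

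## 5. Adaptation result

**Theorem 5.1.** *Let $\eta\ge1$ and $i\in\{1,2,3\}$. For all $s,R>0$, and for both $\Theta=\Theta_T(s,R)$ and $\Theta=\Theta_H(s,R)$,*
$$
\sup_{f\in\Theta}\mathbb E\|\hat f_i-f\|_2^2=(1+o(1))\,\rho_i(\Theta,\epsilon).
$$

The upper bounds come from inequalities which hold function by function. Put
$$
\bar\beta_v=\max\{|\beta_u|:u\succeq v,\ |u|<J\}\quad\text{if }|v|<J,\qquad \bar\beta_v=0\quad\text{if }|v|\ge J .
$$
Let $G_i(z)=1$ for $0\le z\le1$ and $G_i(z)=g_i(\omega z)$ for $z>1$. Since $\omega>1$, each $G_i$ is nonincreasing. Finally let $t'=t+5h$, so that $t'\sim t$.

**Proposition 5.1.** *Uniformly over $f\in\Theta_T(s,R)$, for $i=1,2,3$,*
$$
\mathbb E\|\hat f_i-f\|_2^2\le\sum_v\beta_v^2\,G_i(\bar\beta_v/t')+o(t^{2-r}).\tag{5.1}
$$
*For $i=1,2$ we also have, with the same uniformity,*
$$
\mathbb E\|\hat f_i-f\|_2^2\le b_H(f,t')+o(t^{2-r}),\tag{5.2}
$$
$$
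\mathbb E\|\hat f_i-f\|_2^2\le\mathbb E\min\big(\|\hat f_0-f\|_2^2,\ \|\hat f_3-f\|_2^2\big)+o(t^{2-r}).\tag{5.3}
$$

## 6. On the efficiency of the hard tree rule

### 6.1. Consequences of the theorems

**Corollary 6.1.** *The hard tree rule $\hat f_3$ is asymptotically minimax among tree rules, on $\Theta_T$ and on $\Theta_H$. For every choice of threshold and maximum scale, possibly data-driven, the maximum risk of the hard tree rule exceeds the minimax risk asymptotically by a factor of at least $\kappa_3(s)/\kappa_1(s)>1$ on $\Theta_T$, and at least $1+s/\log2$ on $\Theta_H$.*

For $s=1/2$ the constants are
$$
\kappa_1=1+\frac1{\omega(1+\omega)}\approx1.390,\quad \kappa_2=1+\frac{\arctan(1/\omega)}\omega\approx1.598,\quad \kappa_3=1+\frac1{\omega^2}\approx1.721 .
$$

Thus the hard tree rule pays for its larger maxiset with a loss on $\Theta_H$ which grows linearly in $s$. The estimator $\hat f_1$ avoids this loss.

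Like all exact constants, ours depend on the functional chosen to define the balls. Inequality (5.3) does not depend on this choice. For every function in the hard tree maxiset, $\hat f_1$ does as well as both hard rules at the same threshold, up to a term negligible with respect to the rate.

### 6.2. The holes cannot be ignored

Although the minimax risks on $\Theta_H$ and $\Theta_T$ differ only by a constant, hard thresholding loses a power of the logarithm on $\Theta_T$.

**Proposition 6.1.** *Let $s,R,m>0$ and $\lambda_\epsilon=m\epsilon\sqrt\ell$. There is $f\in\Theta_T(s,R)$ such that every estimator with $\hat\beta_v=0$ whenever $|y_v|\le\lambda_\epsilon$ satisfies*
$$
\limsup_{\epsilon\to0}\ \lambda_\epsilon^{-(2-r)}\,\ell^{-2s/(1+2s)}\ \mathbb E\|\hat f-f\|_2^2>0 .
$$

In particular, the inclusion between the two maxisets is strict, a point left open in [2, Section 6.1]. We include the short proof for completeness and claim no priority for strictness itself; see [3, 4] for later comparisons of maxisets.

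## 7. Conclusion

The hard tree rule selects a suitable set of coefficients, but an efficient procedure cannot simply keep or kill each of them. The gap between $\kappa_3$ and $\kappa_2$ is the exact price of the hereditary constraint. The gap between $\kappa_2$ and $\kappa_1$ is the exact price of not shrinking. One James–Stein step on each segment removes both. These results are asymptotic, and our error terms decay only as powers of $\log(1/\epsilon)$, so they make no claim about moderate sample sizes.

## 8. Appendix

Constants $c,C>0$ depend only on $s,R,\eta$ unless stated otherwise, and $\epsilon$ is small enough. In Sections 8.1 and 8.2, all bounds are uniform over $f\in\Theta_T$. We use the bound $\mathbb P(|\xi_v|>x)\le e^{-x^2/2\epsilon^2}$ and the relations
$$
\epsilon^{-2\eta}e^{-t^2/2\epsilon^2}=\epsilon^{-r},\qquad J\epsilon^2\asymp t^2,\qquad \delta:=h/t\asymp\ell^{-1/4},\qquad th/\epsilon^2\asymp\ell^{3/4}.
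$$

### 8.1. Preliminary lemmas

Let $U_\lambda=\{v:\bar\beta_v>\lambda\}$. For $\lambda\ge\epsilon$ we have $j_\lambda\le J$, so $\operatorname{anc}(S_\lambda)\subseteq U_\lambda$ and
$$
\sum_v\beta_v^2\,\mathbf 1\{\bar\beta_v\le\lambda\}\le R\lambda^{2-r}.\tag{8.1}
$$

**Lemma 8.1.** *Let $\lambda\ge\epsilon$.*

*(a) Every antichain in $U_\lambda$ has at most $C\lambda^{-r}$ elements, and $\#U_\lambda\le CJ\lambda^{-r}$.*

*(b) $\#\{v:|v|<J,\ |\beta_v|>\lambda\}\le CJ^{1-r/2}\lambda^{-r}$.*

*(c) $\sum_v\beta_v^2G_i(\bar\beta_v/\lambda)\le\kappa_i(s)R\lambda^{2-r}$.*

*Proof.* (a) Every node of $U_\lambda$ has a descendant in $P=\{u:|\beta_u|=\bar\beta_u>\lambda\}$. Splitting $P$ according to $2^k\lambda<|\beta_u|\le2^{k+1}\lambda$, we get from (8.1)
$$
\#P\le\sum_{k\ge0}(2^k\lambda)^{-2}R(2^{k+1}\lambda)^{2-r}\le C\lambda^{-r}.
$$
Incomparable nodes have no common descendant, and each node of $P$ has at most $J$ ancestors. This proves (a).

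(b) By (a), at most $CJ(\lambda\sqrt J)^{-r}$ of these nodes lie in $U_{\lambda\sqrt J}$. By (8.1), at most $\lambda^{-2}R(\lambda\sqrt J)^{2-r}$ lie outside it.

(c) Write $G_i(z)=\nu([z,\infty[)$, where $\nu$ is a probability measure on $[1,\infty[$. By Fubini's theorem and (8.1), the sum is at most
$$
R\lambda^{2-r}\int z^{2-r}\nu(dz)=R\lambda^{2-r}(2-r)\int_0^\infty z^{1-r}G_i(z)\,dz=\kappa_i(s)R\lambda^{2-r}.\qquad\square
$$

**Lemma 8.2.** *The event $\mathcal G=\{\hat\lambda>t+h\}\cap\{\max_{|v|<J}|\xi_v|\le\epsilon\ell\}$ satisfies $\mathbb P(\mathcal G^c)=O(\epsilon^p)$ for every $p>0$.*

*Proof.* The second condition fails with probability at most $2\epsilon^{-2\eta}e^{-\ell^2/2}$. For the first, let $\lambda\in[3h,t+h]$ be a grid point. Then
$$
q(\lambda)\ge q(t+h)\ge\epsilon^{-r}e^{th/2\epsilon^2}.
$$
By Lemma 8.1(a), $\#U_\epsilon+1\le q(\lambda)/2$.

Let $Z$ count the nodes $v\notin U_\epsilon$ with $|v|<J$ and $|y_v|>\lambda$. These nodes have $|\beta_v|\le\epsilon\le h$. Since $(\lambda-h)^2\ge(\lambda-2h)^2+h^2$, we obtain $\mathbb EZ\le2q(\lambda)e^{-\sqrt\ell/2}\le q(\lambda)/8$. As $Z$ is a sum of independent indicators,
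$$
\mathbb P\big(\hat n(\lambda)+1\ge q(\lambda)\big)\le\mathbb P\big(Z\ge q(\lambda)/2\big)\le e^{-q(\lambda)/2+(e-1)\mathbb EZ}\le e^{-\epsilon^{-r}/4}.
$$
There are at most $C\ell$ such grid points. $\square$

For a chain $\Gamma\subseteq U_\epsilon$, let $\Gamma^-=\{v\in\Gamma:|\beta_v|\le t\}$. Call $\Gamma$ *good* if
$$
\max_{\Gamma}|\xi_v|\le h,\qquad \Big|\sum_{\Gamma^-}\beta_v\xi_v\Big|\le h\Big(\sum_{\Gamma^-}\beta_v^2\Big)^{1/2},
$$
$$
\Big|\sum_{\Gamma}(\xi_v^2-\epsilon^2)\Big|\le\delta t^2,\qquad \Big|\sum_{\Gamma^-}(\xi_v^2-\epsilon^2)\Big|\le\delta t^2 ,
$$
and *bad* otherwise. The *exceptional set* is $X=X_1\cup X_2\cup X_3$, where

- $X_1=\{v\notin U_\epsilon:\ |v|<J,\ |y_v|>t+h\}$;
- $X_2=\{v:\ |v|<J,\ t+4h<|y_v|\le\hat\lambda\}$;
- $X_3$ is the union of the bad chains contained in $U_\epsilon$.

**Lemma 8.3.** *We have $\mathbb E\,\#X\le C\epsilon^{-r}e^{-c\sqrt\ell}$. Moreover, on $\mathcal G$, every $u\notin X$ with $|u|<J$ satisfies*
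$$
|\beta_u|>t'\ \Longrightarrow\ u\text{ is significant}\ \Longrightarrow\ |\beta_u|>t .\tag{8.2}
$$

*Proof.* First,
$$
\mathbb E\,\#X_1\le2\epsilon^{-2\eta}e^{-(t+h-\epsilon)^2/2\epsilon^2}\le2\epsilon^{-r}e^{-t(h-\epsilon)/\epsilon^2}.
$$

Next, let $\lambda_1$ be the grid point in $[t+3h,t+4h[$. If $X_2\ne\emptyset$, then $\hat\lambda>\lambda_1$. By the definition of $\hat\lambda$,
$$
\#X_2\le\hat n(\lambda_1)<q(\lambda_1)\le\epsilon^{-r}e^{-th/\epsilon^2}.
$$

A fixed chain in $U_\epsilon$ has at most $J\le C\ell$ nodes. The first two conditions for being good fail with probability at most $(J+1)e^{-\sqrt\ell/2}$. The last two concern deviations of order $\ell^{3/4}$ of chi-square variables with at most $C\ell$ degrees of freedom. By Bernstein's inequality, they fail with probability at most $4e^{-c\sqrt\ell}$. The deterministic set $U_\epsilon$ contains at most $J\#U_\epsilon\le CJ^2\epsilon^{-r}$ chains. After decreasing $c$, this gives the required bound for $\mathbb E\,\#X_3$.

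Now let $u\notin X$. If $|\beta_u|>t'$, then $\{u\}$ is a good chain in $U_\epsilon$, so $|y_u|>t+4h$. Since $u\notin X_2$, it is significant. If $u$ is significant, then $|y_u|>t+h$ on $\mathcal G$. Since $u\notin X_1$, it lies in $U_\epsilon$. Hence $|\xi_u|\le h$ and $|\beta_u|>t$. $\square$

For a segment $\Gamma$, put
$$
B_\Gamma=\sum_{v\in\Gamma^\circ}\beta_v^2,\qquad \Phi_i(\Gamma)=\min_{b\in A_i}\big[(1-b)^2V_\Gamma+b^2B_\Gamma\big].
$$
The next lemma is deterministic, so it applies although the segment and its holes depend on the data.

**Lemma 8.4.** *On $\mathcal G$, every segment $\Gamma$ which is a good chain satisfies*
$$
\sum_{v\in\Gamma}(\hat\beta_v-\beta_v)^2\le(1+5\delta)\Phi_i(\Gamma)+\epsilon^2\#(\Gamma\setminus\Gamma^\circ)+C\delta t^2 .
$$

*Proof.* We drop the subscript $\Gamma$. Since $\hat\lambda>t+h$, we have $\Gamma^-\subseteq\Gamma^\circ$. For $v\in\Gamma^\circ\setminus\Gamma^-$, we have $\max(\epsilon,|\xi_v|)\le h\le\delta|\beta_v|$. Therefore
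$$
\Big|\sum_{\Gamma^\circ}\xi_v^2-V\Big|\le\delta(t^2+B),\qquad \Big|\sum_{\Gamma^\circ}\beta_v\xi_v\Big|\le\delta t\sqrt B+\delta B\le2\delta(t^2+B).
$$
It follows that
$$
|Y-V-B|\le5\delta(t^2+B),\qquad \Big|\sum_{\Gamma^\circ}\xi_vy_v-V\Big|\le3\delta(t^2+B).\tag{8.3}
$$
For $\delta\le1/10$, the first inequality gives $B\le2Y+t^2$. Since $0\in A_i$, the minimizer $a$ satisfies $aY\le2V$. Hence $a(t^2+B)\le2t^2+4V\le Ct^2$. The loss on $\Gamma$ is thus
$$
\sum_\Gamma\xi_v^2-2a\sum_{\Gamma^\circ}\xi_vy_v+a^2Y\ \le\ \epsilon^2\#(\Gamma\setminus\Gamma^\circ)+V-2aV+a^2Y+C\delta t^2 .
$$
For every $b\in A_i$, the minimality of $a$ and (8.3) give
$$
V-2aV+a^2Y\le V-2bV+b^2Y\le(1-b)^2V+(1+5\delta)b^2B+5\delta t^2.\qquad\square
$$

### 8.2. Proof of Proposition 5.1

For $|v|<J$ we always have $|\hat\beta_v-y_v|\le\hat\lambda\le Ct$, so
$$
|\hat\beta_v-\beta_v|\le|\xi_v|+Ct .\tag{8.4}
$$
The levels $|v|\ge J$ contribute at most $R$ to the loss. By Lemma 8.2 and the Cauchy–Schwarz inequality, the event $\mathcal G^c$ contributes $o(t^{2-r})$ to the risk. From now on we work on $\mathcal G$.

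*Removing the exceptional nodes.* Call a segment *regular* if it does not meet $\operatorname{anc}(X)$. Let $D$ be the union of $\operatorname{anc}(X)$ and of the segments which are not regular. Then $\#D\le J^2\#X$. By (8.4), the loss on $D$ is at most $C\epsilon^2\ell^4\#X$, whose expectation is $o(t^{2-r})$ by Lemma 8.3.

Let $\mathcal K=\mathcal V\setminus(\hat T\cup D)$. A node of $\mathcal K$ has no significant descendant and no descendant in $X$. By (8.2),
$$
\bar\beta_v\le t'\qquad\text{for all }v\in\mathcal K.\tag{8.5}
$$

Every node of a regular segment has a significant descendant outside $X$. By (8.2) the segment lies in $U_t\subseteq U_\epsilon$. It does not meet $X_3$, so it is good and Lemma 8.4 applies.

The leaves of $\hat T$ are significant and form an antichain. By (8.2) and Lemma 8.1(a), there are at most $Ct^{-r}+2\#X$ segments. The terms $C\delta t^2$ of Lemma 8.4 therefore have expected sum $o(t^{2-r})$. By (8.2) and Lemma 8.1(b), the terms $\epsilon^2\#(\Gamma\setminus\Gamma^\circ)$ add up to at most
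$$
C\epsilon^2J^{1-r/2}t^{-r}\le CJ^{-r/2}t^{2-r}.
$$
We have proved that, on $\mathcal G$,
$$
\|\hat f_i-f\|_2^2\le(1+5\delta)\Sigma_i+\Delta,\qquad \Sigma_i=\sum_{v\in\mathcal K}\beta_v^2+\sum_{\Gamma\text{ regular}}\Phi_i(\Gamma),\tag{8.6}
$$
where $\Delta\ge0$ and $\mathbb E[\Delta\mathbf 1_{\mathcal G}]=o(t^{2-r})$.

*Proof of (5.1).* For every $x>0$,
$$
\Phi_i(\Gamma)\le g_i(x)\,(B_\Gamma+x^2V_\Gamma).\tag{8.7}
$$
For $i=1$, take $b=1/(1+x)$. For $i=2$, bound $\min(B_\Gamma,V_\Gamma)$ by a weighted mean. For $i=3$, use $\Phi_3(\Gamma)=V_\Gamma$.

Let $\Gamma$ be regular. Among the significant descendants of its top, choose $p=p(\Gamma)$ with $|\beta_p|$ maximal. By (8.2), $|\beta_p|>t$, and every descendant $v$ of the top satisfies
$$
\bar\beta_v\le\max(t',|\beta_p|)\le t'|\beta_p|/t .
$$
Put $x_p=\omega|\beta_p|/t$. Since $G_i$ is nonincreasing,
$$
g_i(x_p)=G_i(|\beta_p|/t)\le G_i(\bar\beta_v/t')\qquad\text{for all }v\in\Gamma\cup\{p\}.\tag{8.8}
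$$
We apply (8.7) with $x=x_p$. By (8.8), the bias term satisfies
$$
g_i(x_p)B_\Gamma\le\sum_{v\in\Gamma^\circ}\beta_v^2G_i(\bar\beta_v/t').\tag{8.9}
$$

We now charge the variance term $g_i(x_p)x_p^2V_\Gamma$ to the node $p$. Let $j^*=\lfloor\log_2t^{-r}\rfloor$. Since $x^2g_i(x)\le1$, all the holes of level below $j^*$ together contribute at most $\epsilon^2t^{-r}=o(t^{2-r})$.

Suppose two distinct segments have the same node $p$. Their tops are ancestors of $p$, so one top descends from the other. A descending path in $\hat T$ can leave a segment only through its last node. Hence the two segments occupy disjoint sets of levels.

Consequently, at most $J-j^*$ holes of level at least $j^*$ are charged to a given $p$. Since $\omega^2(J-j^*)\epsilon^2\sim t^2$, their contribution is at most
$$
g_i(x_p)\,x_p^2\,(J-j^*)\epsilon^2=(1+o(1))\,g_i(x_p)\beta_p^2\le(1+o(1))\,\beta_p^2G_i(\bar\beta_p/t'),\tag{8.10}
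$$
where the $o(1)$ is deterministic and does not depend on $p$.

The nodes of $\mathcal K$, the holes and the significant nodes $p$ form three disjoint sets. By (8.5), $G_i(\bar\beta_v/t')=1$ on $\mathcal K$. Adding (8.9) and (8.10) gives
$$
\Sigma_i\le(1+o(1))\sum_v\beta_v^2G_i(\bar\beta_v/t')+o(t^{2-r}).
$$
The sum is $O(t^{2-r})$ by Lemma 8.1(c). Together with (8.6), this proves (5.1).

*Proof of (5.2) and (5.3).* For $i=1,2$ we have $\Phi_i(\Gamma)\le\min(B_\Gamma,V_\Gamma)$. By (8.2), the nodes of $\mathcal K$ and the holes of regular segments lie outside $S_{t'}$. Hence $\Sigma_i\le b_H(f,t')$. All these nodes are killed by $\hat f_0$, so also $\Sigma_i\le\|\hat f_0-f\|_2^2$.

The estimator $\hat f_3$ kills $\mathcal K$, and its loss on a regular segment is $\sum_\Gamma\xi_v^2\ge V_\Gamma-\delta t^2$. Therefore
$$
\Sigma_i\le\|\hat f_3-f\|_2^2+\delta t^2(Ct^{-r}+2\#X).
$$
Since $\delta\Sigma_i=o(t^{2-r})$, inserting these three bounds in (8.6) proves (5.2) and (5.3). $\square$

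### 8.3. Proof of Theorems 4.1 and 5.1

*STEP 1: upper bounds.* By (5.1) and Lemma 8.1(c), the risk of $\hat f_i$ is at most $(\kappa_i(s)+o(1))Rt^{2-r}$ on $\Theta_T$, and hence on $\Theta_H$. By (5.2), the risks of $\hat f_1$ and $\hat f_2$ are at most $(1+o(1))Rt^{2-r}$ on $\Theta_H$.

*STEP 2: lower bounds.* Fix $0<\gamma<1$ and $i\in\{1,2,3\}$. Constants may now depend on $\gamma$. Put
$$
K=\lfloor\gamma^{-2}\rfloor,\qquad z_0=1-\gamma,\qquad z_k=1+k\gamma\quad(1\le k\le K),
$$
$$
Q_0=R(z_0t)^{2-r},\qquad Q_k=Rt^{2-r}\big(z_k^{2-r}-z_{k-1}^{2-r}\big)\quad(1\le k\le K).
$$
Let $j'=\lceil\log_2\epsilon^{-r}\rceil$, $j''=j_{z_Kt}-1$ and $L=j''-j'$. Then $\omega^2L\epsilon^2\sim t^2$. The levels from $j'$ to $j''$ form $2^{j'}$ disjoint subtrees, each with $2^L$ terminal nodes.

For $k\ge1$, set $x_k=\omega z_k$. Let $\sigma_k^2$ equal $x_k$, $1$ or $0$ according as $i=1$, $2$ or $3$. Define
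$$
n_0=\Big\lfloor\frac{Q_0}{z_0^2t^2}\Big\rfloor,\qquad n_k=\Big\lfloor\frac{(1-\gamma)Q_k}{z_k^2t^2+\sigma_k^2L\epsilon^2}\Big\rfloor\quad(k\ge1).
$$
Each $n_k$ is of order $t^{-r}=o(2^{j'})$. We may therefore assign $n_k$ distinct subtrees to each *type* $k=0,\dots,K$.

*The prior.* Let $\Pi$ be the following prior, under which the subtrees are independent.

- In a subtree of type $0$, a uniformly chosen terminal node has coefficient $z_0t$.
- In a subtree of type $k\ge1$, a fixed terminal node has coefficient $z_kt$. Its $L$ strict ancestors in the subtree have independent $\mathcal N(0,\sigma_k^2\epsilon^2)$ coefficients.
- All other coefficients are zero.

Let $\mathcal A$ be the event that, for each $k$, the squared coefficients of type $k$ add up to at most $Q_k$. This condition can fail only if $k\geq 1$, $\sigma_k>0$, and a chi-square variable with $n_kL$ degrees of freedom exceeds $n_kL/(1-\gamma)$. Hence $\Pi(\mathcal A^c)\le Ke^{-ct^{-r}}$.

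If $\lambda<z_kt$, then $j''<j_\lambda$, and all the nonzero coefficients of type $k$ lie in $\operatorname{anc}(S_\lambda)$. Thus, on $\mathcal A$,
$$
b_T(f,\lambda)\le\sum_{k:\,z_kt\le\lambda}Q_k\le R\lambda^{2-r}\qquad\text{for all }\lambda>0,
$$
so that $f\in\Theta_T$. If $i=3$, or if only type $0$ is used, the same argument applies to $b_H$ and gives $f\in\Theta_H$ almost surely.

Let $\hat f\in\mathcal F_i$ and $\mathcal L=\sum_{|v|\le j''}(\hat\beta_v-\beta_v)^2$. We may assume $|\hat\beta_v|\le\sqrt R+|y_v|$. This is automatic for $i=2,3$. For $i=1$, projecting each $\hat\beta_v$ on $[-\sqrt R,\sqrt R]$ does not increase the risk on $\Theta_T$. Under the joint law of $f$ and the data, the second moment of $\mathcal L$ is then bounded by a power of $1/\epsilon$. The Cauchy–Schwarz inequality on $\mathcal A^c$ gives
$$
\sup_{f\in\Theta_T}\mathbb E\|\hat f-f\|_2^2\ \ge\ \mathbb E_\Pi\mathcal L-o(t^{2-r}),\tag{8.11}
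$$
uniformly in $\hat f$. We bound $\mathbb E_\Pi\mathcal L$ subtree by subtree, using the fact that the posterior is a product over the subtrees.

*Type $0$.* This is the classical hidden spike argument (compare [10]). Put $M=2^L$ and $\mu=z_0t/\epsilon$, so that $\mu^2\sim2z_0^2\log M$. Let $I$ be the true position of the spike. Let $M'$ be the number of other terminal nodes $u$ with $\xi_u>\mu\epsilon$. The posterior probability of the true position is
$$
\pi_I=\frac{e^{\mu y_I/\epsilon}}{\sum_ue^{\mu y_u/\epsilon}}\le\frac{e^{\mu\xi_I/\epsilon}}{M'},
$$
where the sum is over the terminal nodes. The variable $M'$ is binomial with mean $M^{1-z_0^2+o(1)}$, whereas $\mu\xi_I/(\epsilon\log M)\to0$ in probability. Hence $\pi_I\to0$ in probability. The posterior mean has risk at least $z_0^2t^2\,\mathbb E(1-\pi_I)^2\sim z_0^2t^2$, and no estimator does better. Type $0$ therefore contributes at least $(1-o(1))Q_0$.

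*Type $k\ge1$.* There are three cases.

- If $i=1$, each of the $L$ Gaussian coefficients has posterior variance $\epsilon^2x_k/(1+x_k)$.
- If $i=2$, each has posterior law $\mathcal N(y_v/2,\epsilon^2/2)$. Keeping and killing both have posterior loss $y_v^2/4+\epsilon^2/2$, whose mean is $\epsilon^2$.
- If $i=3$, the rule either kills the terminal node and loses at least $t^2$, or keeps it together with its $L$ strict ancestors. So the loss is at least $\min(t^2,\sum\xi_v^2)$, the sum being over these ancestors. Since $L\epsilon^2/t^2\to\omega^{-2}<1$, the mean of this minimum is $(1-o(1))L\epsilon^2$.

In each case, one subtree contributes at least $(1-o(1))\,g_i(x_k)(x_k^2+\sigma_k^2)L\epsilon^2$. As $x_k^2L\epsilon^2\sim z_k^2t^2$, type $k$ contributes at least $(1-o(1))(1-\gamma)g_i(x_k)Q_k$.

By (8.11),
$$
\liminf_{\epsilon\to0}\frac{\rho_i(\Theta_T,\epsilon)}{Rt^{2-r}}\ \ge\ z_0^{2-r}+(1-\gamma)\sum_{k=1}^Kg_i(\omega z_k)\big(z_k^{2-r}-z_{k-1}^{2-r}\big).
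$$
By Fatou's lemma, the lower limit of the right-hand side as $\gamma\to0$ is at least $\kappa_i(s)$.

For $i=3$ the prior is carried by $\Theta_H$, so the same bound holds for $\rho_3(\Theta_H,\epsilon)$. Using type $0$ alone gives the lower bound $1$ on $\Theta_H$ for $i=1,2$. All these bounds match those of Step 1, which proves both theorems. $\square$

### 8.4. Proof of Proposition 6.1

Choose $\Lambda_n\downarrow0$ with $\Lambda_1<1$ and $\Lambda_{n+1}\le\Lambda_n/2$. Put $j_n'=\lceil\log_2\Lambda_n^{-r}\rceil$ and $j_n''=j_{\Lambda_n}-1$. We let the sequence decrease fast enough that $j_n'<j_n''<j_{n+1}'$. Set $L_n=j_n''-j_n'\asymp\log(1/\Lambda_n)$ and $\mu_n=\Lambda_n/\sqrt{L_n}$.

Fix $0<\theta\le1$. For each $n$, take $\lfloor\theta\Lambda_n^{-r}\rfloor$ disjoint chains running from level $j_n'$ to level $j_n''$. On each chain, give the last node the coefficient $\Lambda_n$ and the other $L_n$ nodes the coefficient $\mu_n$. All remaining coefficients of $f$ are zero.

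If $\lambda<\Lambda_n$, the chains of index $n$ lie in $\operatorname{anc}(S_\lambda)$. Therefore
$$
b_T(f,\lambda)\le\sum_{n:\,\Lambda_n\le\lambda}2\theta\Lambda_n^{2-r}\le C\theta\lambda^{2-r},
$$
and $f\in\Theta_T$ for $\theta$ small enough.

For large $n$, choose $\epsilon_n\to0$ with $\lambda_{\epsilon_n}=2\mu_n$. Then $\log(1/\epsilon_n)\asymp L_n$. At this noise level, each coefficient equal to $\mu_n$ is killed with probability tending to one. The risk is thus at least
$$
(1-o(1))\,\theta\Lambda_n^{2-r}=(1-o(1))\,\theta\,(\lambda_{\epsilon_n}/2)^{2-r}L_n^{1-r/2}.
$$
Since $1-r/2=2s/(1+2s)$, the proposition follows. $\square$
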